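# Regular Bisimulation Proofs Are Incomplete Under Every Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymity of a parameterized probabilistic system can be proved by writing its configurations as words and exhibiting a bisimulation equivalence that a finite automaton recognizes. When no such proof exists, one may hope to obtain one by changing the encoding. We study the limits of this remedy. Each configuration may be represented by one arbitrary word or tree, of any size, and the model may contain arbitrary extra configurations and actions. For finite acyclic systems whose probabilities are multiples of a fixed $1/q$, the remedy always works: one regular model and one regular bisimulation serve all of them. With cycles it can fail. We give a variant of the dining cryptographers protocol in which $N$ participants maintain a $d$-dimensional message board. It has a regular model, and its initial configurations are bisimilar. Yet for each fixed $d\ge2$, the smallest automata for a model together with a proof, over all encodings, have size $2^{\Theta(N^{1-1/d})}$. The action set of this protocol grows with $N$. A second regular family, deterministic and with three actions, requires automata whose size is a positive power of its number of configurations.

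## I. Introduction

Deductive verification separates checking a proof from finding one. Its reach therefore depends on which true properties have proofs in the chosen language. In regular model checking, configurations are words, and both the transition relation and the proof are finite automata [3].

Hong, Lin, Rümmer, and Majumdar [1], extending [2], apply this approach to probabilistic bisimulation. Given a regular system and a regular set $E$ of configuration pairs, they search for a regular bisimulation that contains $E$. Their framework assumes a regular presentation, bounded branching, and weak finiteness. Within it they verify several anonymity protocols automatically, for any number of participants.

For a fixed encoding, the method must be incomplete: regular proofs can be enumerated, and valid bisimilarity claims cannot. However, the encoding is the user's choice, and [1] makes good use of that freedom. It pads configurations, and it admits ill-formed configurations when the well-formed ones are not a regular set. One could go further and attach auxiliary variables or precomputed tables. Could a sufficiently clever encoding always produce a regular proof? Undecidability does not settle this, since the faithfulness of an encoding is not itself checked.

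In this paper, we show that the answer is no, even if the encoding is uncomputable and even if tree automata are allowed.

To illustrate, consider $N=n^d$ cryptographers who keep a message board, a $d$-dimensional array of $N$ bits. Each holds a private array, and the board is the xor of these shares. Each participant can post to one cell. The board can be scrolled along every axis, and its corner cell can be read by a round of Chaum's protocol [4]. The anonymity property says that all sharings of the empty board are indistinguishable. Its proof is short, because the observable behavior depends only on the xor of the shares. For $d=1$, a suitable encoding makes this proof regular. For $d=2$, no encoding admits any regular bisimulation proof.

*Contributions.* We call a regular model together with a regular bisimulation a *certificate*, and we minimize its size over all encodings. As in the proof rule of [1] for weighted systems, bisimulations are equivalence relations. An encoding assigns one word or tree to each configuration.

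Firstly, for each $q$, we construct a single certificate for all finite acyclic Markov decision processes whose probabilities are multiples of $1/q$ (Theorem 4). Thus computational hardness alone cannot give an encoding-independent lower bound.

Secondly, for each fixed $d\ge2$, we show that the smallest certificate for the message board has size $2^{\Theta(n^{d-1})}$ (Theorem 10). The lower bound rests on a general result that extracts an almost invariant partition from a certificate with only polynomial loss (Theorem 6).

Thirdly, we give a regular family of deterministic systems with three actions for which certificates are at best polynomially smaller than an explicit list of configurations (Theorem 11).

Both examples yield inputs that meet all three assumptions of [1], but on which its procedures diverge under every regular presentation (Corollary 12).

## II. Preliminaries

Logarithms are binary, $H$ denotes Shannon entropy, and $t_+=\max\{t,0\}$.

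### A. Weighted systems and bisimulation

A *weighted transition system* (WTS) has a set $S$ of configurations, a set $A$ of actions, and nonnegative weights $\delta(s,a,t)$. We write $s\to_a t$ if $\delta(s,a,t)>0$. The action $a$ is *enabled* at $s$ if such a $t$ exists.

A *$q$-MDP* is a WTS with natural weights in which $\sum_t\delta(s,a,t)\in\{0,q\}$ for all $s,a$. Its transition probabilities are $\delta/q$. This is the minimal deviation assumption adopted in [1], and it implies bounded branching. A $1$-MDP is deterministic.

A *bisimulation* [5] is an equivalence relation $R$ on $S$ such that $s\mathrel R s'$ implies
$$\sum_{t\in C}\delta(s,a,t)=\sum_{t\in C}\delta(s',a,t)$$
for every action $a$ and every $R$-class $C$. The greatest bisimulation is *bisimilarity*. We often use the following consequence of the definition:

$$\text{if } s\mathrel R s',\ \ t \text{ is the only } a\text{-successor of } s,\ \text{ and } s'\to_a t',\ \text{ then } t\mathrel R t'. \tag{1}$$

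### B. Regular relations

The *convolution* $w_1\otimes\dots\otimes w_r$ writes words on parallel tracks and pads the shorter ones with blanks. A relation is *regular* if a finite automaton accepts exactly the convolutions of its tuples. A partial function is regular if its graph is. The same definitions apply to finite binary trees and bottom-up tree automata.

A WTS is *regular* if its configurations, its actions, and its weight function are. It is *length-preserving* if transitions only connect words of equal length. It is then *weakly finite*: each configuration reaches finitely many others.

### C. Certificates

**Definition 1.** An *embedding* of a WTS $P$ into a WTS $\mathfrak H$ is an injective map $e$ on configurations and on actions such that
$$\delta_{\mathfrak H}(e(s),e(a),e(t))=\delta_P(s,a,t),$$
and every $e(a)$-successor of $e(s)$ lies in the image of $e$.

A *certificate* $(\mathfrak H,R)$ consists of a regular WTS $\mathfrak H$ over words or trees, called the *host*, and a regular bisimulation $R$ on $\mathfrak H$. It *certifies* $(P,E)$, where $E$ is a set of configuration pairs, if some embedding of $P$ maps every pair of $E$ into $R$.

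The *size* of the certificate is the least $m$ such that its alphabet has at most $m$ letters, and both $R$ and $\{(s,a,t):s\to_a t\}$ have nondeterministic automata with at most $m$ states.

Certificates are sound, since the preimage of $R$ under an embedding is a bisimulation on $P$. The embedding need not be computable, and it may differ from one instance of a parameterized system to the next. The host may contain ill-formed configurations, extra actions, or a reference system. Our lower bounds assume nothing about its branching or the representation of its weights.

If $P$ is a finite $q$-MDP and $E$ consists of bisimilar pairs, then using one letter for each configuration and action gives a certificate of linear size. A regular proof for a whole parameterized system gives certificates of bounded size for its instances.

The framework of [1] also asks that $E$ be regular. An initial phase can arrange this.

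**Lemma 2.** *Let $\mathfrak S_0$ be a length-preserving regular $q$-MDP. Let $E_0$ be a set of bisimilar pairs of words of equal length, decidable in deterministic linear space. There are a length-preserving regular $q$-MDP $\mathfrak S$ with one more action and a regular set $E$ of bisimilar pairs, such that every certificate for $(\mathfrak S,E)$ also certifies $(\mathfrak S_0,E_0)$.*

*Proof.* Take a deterministic linear bounded automaton that decides $E_0$ and keeps its input $u_0\otimes u_1$ on read-only tracks. Add to $\mathfrak S_0$ the configurations $(b,c)$, where $c$ is a machine configuration whose two input words are configurations of $\mathfrak S_0$, and $b$ is a bit stored in the first letter.

Only the new action is available at these configurations. It performs one machine step and preserves $b$. At an accepting configuration it moves to $u_b$, and at a rejecting one it is disabled. These transitions are regular and length-preserving.

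Let $E$ consist of the pairs $((0,c),(1,c))$ with $c$ initial. The two runs proceed in lockstep. They either stop together or reach a pair in $E_0$, so $E$ consists of bisimilar pairs. Conversely, every pair in $E_0$ is reached in this way. By (1), a host bisimulation that contains the image of $E$ contains the image of $E_0$. ∎

## III. Constructing certificates

We first show how much a free choice of encoding can achieve.

### A. Attaching a quotient

An *enumeration* of a $q$-MDP lists, for each action $a$ enabled at $s$, successors $s\cdot(a,1),\dots,s\cdot(a,q)$, where each $t$ occurs $\delta(s,a,t)$ times. Regular partial functions $\varphi_1,\dots,\varphi_q$ on words *implement* an enumerated $q$-MDP if, for some injective encoding $e$,
$$\varphi_k(e(s),e(a))=e(s\cdot(a,k))$$
when $a$ is enabled at $s$, and the left side is undefined otherwise.

Such functions define a regular $q$-MDP on all words. An action is enabled where all the $\varphi_k$ are defined, and the weight of a successor is the number of indices $k$ that produce it.

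A *homomorphism* between enumerated $q$-MDPs with the same actions is a map $\pi$ such that $s$ and $\pi(s)$ enable the same actions, and $\pi(s\cdot(a,k))=\pi(s)\cdot(a,k)$. Its kernel $\ker\pi=\{(s,t):\pi(s)=\pi(t)\}$ is a bisimulation.

**Lemma 3.** *Let $\pi:P\to\bar P$ be a homomorphism, and let $(\varphi_k)$ and $(\bar\varphi_k)$ implement $P$ and $\bar P$. Then $(P,\ker\pi)$ has a word certificate that depends only on these functions and whose host is a $q$-MDP. For fixed $q$, fixed alphabets, and fixed $(\varphi_k)$, its size is polynomial in the size of nondeterministic automata for $(\bar\varphi_k)$.*

*Proof.* Make each $\varphi_k$ total by letting it return its first argument wherever it was undefined. Let the host be defined by the partial functions
$$(u\otimes\bar u,\ \alpha\otimes\bar\alpha)\ \mapsto\ \varphi_k(u,\alpha)\otimes\bar\varphi_k(\bar u,\bar\alpha).$$
Let $R$ be equality of the second tracks. The second track determines which actions are enabled, and it determines the second track of each outcome. Hence $R$ is a bisimulation.

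Embed $s$ as the convolution of the codes of $s$ and $\pi(s)$, and embed an action as the convolution of its two codes. This maps $\ker\pi$ into $R$. The transition automaton is built by a bounded number of products, projections, and unions. ∎

### B. The acyclic case

**Theorem 4.** *For every $q$, there is one word certificate, whose host is a $q$-MDP, that certifies $(P,E)$ for every finite acyclic $q$-MDP $P$ and every set $E$ of bisimilar pairs.*

*Proof.* Let $\bar P$ be the quotient of $P$ by bisimilarity. It is acyclic, because the length of a longest outgoing path is invariant under bisimilarity and decreases along transitions. Enumerate $\bar P$ arbitrarily. By the definition of bisimulation, $P$ can be enumerated so that the quotient map is a homomorphism. By Lemma 3, it suffices to find fixed functions that implement every finite acyclic enumerated $q$-MDP.

Number the configurations $s_1,\dots,s_r$ so that transitions decrease the index. We may assume that there is at least one action. Construct ordered sets of positions $\Pi_0\subset\dots\subset\Pi_r$, starting from a single position. To obtain $\Pi_i$, insert directly after each $p\in\Pi_{i-1}$ two new positions for every action $a$ and every $k\le q$. Call these two positions the *slot* $(p,i,a,k)$. All code words are indexed by $\Pi_r$.

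The word $e(a)$ has the letter $k$ in each slot $(p,i,a,k)$, and $0$ elsewhere. The words $e(s_i)$ use the four letters $*,\circ,0,1$, and are defined by induction on $i$:

- Positions in $\Pi_{i-1}$ hold $*$, and positions outside $\Pi_i$ hold $\circ$.
- If $a$ is enabled at $s_i$, the slot $(p,i,a,k)$ holds a two-bit code of the letter of $e(s_i\cdot(a,k))$ at position $p$. Otherwise it holds $\circ\circ$.

The encoding is injective, since the number of stars determines $i$.

Define $\varphi_k(u,\alpha)$ as follows. For each star of $u$, inspect the positions between it and the next star, or the end of the word. Select those at which $u$ has a bit and $\alpha$ has the letter $k$. If there are exactly two, replace the star by the letter that they encode. Otherwise $\varphi_k(u,\alpha)$ is undefined. At every position that held no star, output $\circ$.

This function is regular and independent of the system. A successor of $s_i$ has a smaller index, so its code is $\circ$ outside $\Pi_{i-1}$. Thus $\varphi_k$ recovers the entire code of $s_i\cdot(a,k)$ when $a$ is enabled, and is undefined when it is not. ∎

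The theorem covers, for example, uncomputable families of acyclic systems with fair coins. Its encodings are far too long to be practical. It shows that, for fixed $q$, a lower bound valid for all encodings has to exploit cycles.

## IV. From certificates to stable partitions

We now identify a combinatorial property that every small certificate imposes on its quotient. Let $V$ be a finite nonempty set and $\mathcal F$ a set of maps $V\to V$. For a partition $\mathcal P$ of $V$, let $H(\mathcal P)$ be the entropy of the part containing a uniformly random element.

**Definition 5.** A certificate $(\mathfrak H,R)$ *realizes* $(V,\mathcal F)$ if there are pairwise $R$-inequivalent configurations $w_v$ for $v\in V$, and actions $\alpha_f$ for $f\in\mathcal F$, such that $w_v$ has exactly one $\alpha_f$-successor $t_{v,f}$, and $t_{v,f}\mathrel R w_{f(v)}$.

A partition of $V$ is *$K$-stable* if $f(B)$ meets at most $K$ parts, for every part $B$ and every $f\in\mathcal F$.

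**Theorem 6.** *Suppose that a word or tree certificate of size $m$ realizes $(V,\mathcal F)$, and put $K=(m+1)^4$. Then $V$ has a $K$-stable partition $\mathcal P$ with*
$$\tfrac13\log|V|\ \le\ H(\mathcal P)\ \le\ \tfrac23\log|V|+\log K. \tag{2}$$

If $R$ were equality and the host deterministic, we could group code words by a prefix. Reducing to equality by choosing representatives can enlarge the automata exponentially [9]. We instead group together prefixes that can be exchanged without changing the $R$-class.

*Proof.* Put $M=m+1$. Pad all the $w_v$, $\alpha_f$, and $t_{v,f}$ with blanks to a common shape, viewing a word as a path whose leaf is its first letter. All objects are now labelings, by at most $M$ letters, of one finite tree with at most two children per node. With one extra state for padding, both $R$ and $\to$ have bottom-up automata with at most $M$ states. Write $[w]$ for the $R$-class of a labeling $w$, with $[w]=\bot$ if $w$ is not a padded configuration.

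A node $\nu$ splits a labeling into an *inside* $x$, the subtree at $\nu$, and an *outside* $y$. We write the labeling as $xy$. Two accepting runs with the same state at $\nu$ can be *spliced*: the inside of one and the outside of the other form an accepting run.

Fix $\nu$, write $w_v=x_vy_v$, and put
$$\Gamma(v)=\{u\in V:[x_uy_v]=[w_v]\}.$$
Call $C\subseteq V$ a *$\nu$-clique* if $C\subseteq\Gamma(v)$ for every $v\in C$.

*Step 1: There is a partition $\mathcal P_\nu$ into $\nu$-cliques such that every $\nu$-clique meets at most $M^2$ parts.*

For a state $\rho$ of the automaton for $R$, let $Y_\rho$ be the set of outsides $y$ such that a run with state $\rho$ at $\nu$ can be completed to an accepting run on $y\otimes y$. Define an equivalence on $V$ by
$$u\equiv_\rho u'\iff [x_uy]=[x_{u'}y]\ \text{ for all } y\in Y_\rho .$$
Say that $\rho$ is *available* at $v$ if $y_v\in Y_\rho$. In that case $\Gamma(v)$ is a union of $\equiv_\rho$-classes, including the class of $v$.

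Now let $u\in\Gamma(v)$, and let $\rho$ be the state at $\nu$ in an accepting run on $x_uy_v\otimes x_vy_v$. Then $\rho$ is available at $v$. Splicing gives $x_uy\mathrel R x_vy$ for all $y\in Y_\rho$, so $u\equiv_\rho v$. Therefore $\Gamma(v)$ is the union of the $\equiv_\rho$-classes of $v$ over the available states $\rho$.

Choose an available state $\rho(v)$ for which the class of $v$ has at least $|\Gamma(v)|/M$ elements. Put $u$ and $v$ in the same part of $\mathcal P_\nu$ if $\rho(u)=\rho(v)$ and $u\equiv_{\rho(v)}v$. Every part is a $\nu$-clique.

Let $C$ be any $\nu$-clique, and fix a state $\rho$ for which $C_\rho=\{v\in C:\rho(v)=\rho\}$ is nonempty. Choose $v_0\in C_\rho$ with $|\Gamma(v_0)|$ minimal. The $\equiv_\rho$-class of each $v\in C_\rho$ lies in $\Gamma(v_0)$ and has at least $|\Gamma(v_0)|/M$ elements. Hence $C_\rho$ meets at most $M$ parts, and $C$ meets at most $M^2$.

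*Step 2: Each $\mathcal P_\nu$ is $M^4$-stable.*

Fix a part $B$ and a map $f$. For each $v\in B$, choose accepting runs for $w_v\to_{\alpha_f}t_{v,f}$ and for $t_{v,f}\mathrel R w_{f(v)}$. Color $v$ by the two states at $\nu$.

Suppose that $u,v\in B$ have the same color. Let $t$ have the inside of $t_{u,f}$ and the outside of $t_{v,f}$. Splicing gives
$$x_uy_v\to_{\alpha_f}t\qquad\text{and}\qquad t\mathrel R x_{f(u)}y_{f(v)}.$$
Since $x_uy_v\mathrel R w_v$, property (1) yields $t\mathrel R t_{v,f}\mathrel R w_{f(v)}$. Thus $f(u)\in\Gamma(f(v))$. It follows that $f(B)$ is a union of at most $M^2$ $\nu$-cliques, and Step 1 applies.

*Step 3: For every node $\nu$,*
$$H(\mathcal P_\nu)\le\sum_{\mu\text{ child of }\nu}H(\mathcal P_\mu)+4\log M. \tag{3}$$

Color $v$ by its parts in the children's partitions and by the letter of $w_v$ at $\nu$. If $\nu$ has at most one child, each color class is a $\nu$-clique by definition.

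Suppose that $\nu$ has children $\mu_1,\mu_2$. Write $w_v=(x^1_v,x^2_v,\sigma_v,y_v)$ for the two subtrees, the letter at $\nu$, and the outside. The state $\rho(v)$ chosen at $\mu_1$ is available at $v$. Fix a run witnessing this, and add its state at $\nu$ to the color of $v$.

Let $u,v$ have the same color, with common letter $\sigma$ and common chosen state $\rho$ at $\mu_1$. Splicing their witnessing runs at $\nu$ shows that $(x^2_u,\sigma,y_v)$ belongs to the set $Y_\rho$ of $\mu_1$. Hence
$$[(x^1_u,x^2_u,\sigma,y_v)]=[(x^1_v,x^2_u,\sigma,y_v)]=[w_v].$$
The first equality uses $u\equiv_\rho v$ at $\mu_1$. The second holds because $u$ and $v$ lie in a common $\mu_2$-clique. So each color class is again a $\nu$-clique.

In every case, the color has entropy at most $\sum_\mu H(\mathcal P_\mu)+2\log M$. Each color class meets at most $M^2$ parts of $\mathcal P_\nu$. This proves (3).

At the root, $\Gamma(v)=\{v\}$, so the entropy is $\log|V|$. Take a deepest node $\nu$ with $H(\mathcal P_\nu)\ge\frac13\log|V|$. By (3), its partition satisfies (2). ∎

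## V. Case studies

### A. The cryptographers' message board

Fix $d\ge1$. For $n\ge2$, let $G=\{0,\dots,n-1\}^d$ be the set of *cells*, listed lexicographically as $g_1,\dots,g_N$, where $N=n^d$. Let $V=\mathbb F_2^G$. A *direction* $\eta$ is one of the $2d$ signed unit vectors. Define the shift $T_\eta:V\to V$ by
$$(T_\eta v)(c)=\begin{cases}v(c+\eta),&c+\eta\in G,\\0,&\text{otherwise.}\end{cases}$$

We define a $2$-MDP $D_n$. Participant $i$ holds a share $x_i\in V$, and the *board* is $\beta(x)=x_1+\dots+x_N$. Shares are kept in circular buffers with a common offset $p\in\mathbb Z_n^d$: cell $c$ is stored at address $c+p \bmod n$. An *idle* configuration is a pair $(x,p)$. It enables the following actions.

- $\mathsf{post}(a)$, for $a\in V$: each participant $i$ adds $a(g_i)$ to $x_i(g_i)$.
- $\mathsf{scroll}(\eta)$: each $x_i$ becomes $T_\eta x_i$, and $p$ becomes $p+\eta$.
- $\mathsf{read}$: the participants run one dining cryptographers round on cell $0$.

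In a round, participants $i$ and $i+1$ share a fresh fair coin $b_i$, and we put $b_0=b_N=0$. Participant $i$ announces $x_i(0)+b_{i-1}+b_i$.

Formally, a round passes through configurations $(x,p,i,b,o)$, where $1\le i\le N$, the bit $b$ is the coin $b_i$, and the announcement $o\in\{0,1\}$ is the only enabled action. For $i<N$, this action leads to
$$(x,\ p,\ i+1,\ b',\ x_{i+1}(0)+b+b'),$$
where $b'$ is uniform if $i+1<N$, and $b'=0$ otherwise. The action $\mathsf{read}$ follows the same rule with $i=b=0$. For $i=N$, the announcement leads back to $(x,p)$.

The initial configurations are the idle ones with $\beta(x)=0$. Let $E_n$ consist of all pairs of initial configurations. Thus both the shares and the offset are to stay hidden.

**Proposition 7.** *Fix $d\ge 1$.*

1. *One length-preserving regular $2$-MDP contains an embedded copy of every $D_n$, and enables no additional actions on these copies. The union of the encoded sets $E_n$ is decidable in linear space.*
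2. *The pairs in $E_n$ are bisimilar, and $(D_n,E_n)$ has a word certificate of size $2^{O(n^{d-1})}$. For $d=1$, one certificate serves all $n$.*

*Proof.* Enumerate the two outcomes of each coin toss by the value of the next announcement. We give functions, independent of $n$, that implement $D_n$.

A code word lists the $N$ buffers in turn, each in lexicographic order of addresses. A *$k$-block* is a maximal segment of a buffer on which the first $k$ address coordinates are constant. Each letter holds a data bit and records which blocks begin there. In buffer $i$, a position carries the $k$th *red* mark if its $k$th coordinate is $p_k$. It carries the $k$th *blue* mark if that coordinate is $(g_i+p)_k \bmod n$. Thus cell $0$ has all $d$ red marks, and cell $g_i$ has all $d$ blue marks. During a round, the first letter of the speaker's buffer also holds $(b,o)$.

The code of $\mathsf{post}(a)$ is as long as the configuration. It has $a(g_i)$ at the start of buffer $i$, and a filler elsewhere. An automaton checks this alignment and carries each bit to the position with all blue marks. The other actions are single letters.

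A scroll along axis $k$ moves the $k$th marks to the cyclically next or previous $k$-block within each $(k-1)$-block. It erases the data under the old $k$th red marks for a positive direction, and under the new ones for a negative direction. No data move. A step of a round only passes finitely many bits from one buffer to the next.

All these operations are regular and length-preserving. On ill-formed words, we restrict each to the arguments where it has a unique result. Well-formedness and the condition $\beta(x)=0$ can be checked in linear space. This proves part 1.

For part 2, define
$$\pi(x,p)=\beta(x),\qquad \pi(x,p,i,b,o)=(\beta(x),i,r,o),\qquad r=b+\sum_{j>i}x_j(0).$$
Here $r$ is the sum of the announcements after the $i$th. When a round starts, $r=\beta(x)(0)$. The next announcement $o'$ is uniform if $i+1<N$, and equals $r$ otherwise. In both cases $r$ becomes $r+o'$. Posting adds $a$ to the board, and scrolling applies $T_\eta$ to it. These rules define a $2$-MDP $\bar D_n$ for which $\pi$ is a homomorphism, and $E_n\subseteq\ker\pi$.

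Implement $\bar D_n$ by listing the board lexicographically, with $(r,o)$ attached to the $i$th position. Posting is bitwise addition. Scrolling shifts the word by at most $n^{d-1}$ positions and clears a boundary face. An automaton can check this by storing $n^{d-1}$ bits and counting positions. For $d=1$, no counter is needed, and the automaton is independent of $n$. Apply Lemma 3. ∎

For the lower bound, we need an elementary form of the polarization phenomenon of Arıkan [11].

**Lemma 8.** *There is a constant $\gamma\in(0,1]$ with the following property. Let $X,Y$ be bits, and let $(X,A)$ and $(Y,A')$ be independent pairs of finitely valued random variables. Then, with addition in $\mathbb F_2$,*
$$H(X+Y\mid A,A')\ge\max\{H(X\mid A),H(Y\mid A')\}.$$
*If $H(X\mid A)\le\frac56$ and $H(Y\mid A')\ge\frac16$, then the left side is at least $H(X\mid A)+\gamma$.*

*Proof.* The entropy of a bit is a strictly decreasing function of its bias $|\mathbb E(-1)^X|$, and biases multiply when independent bits are added. So adding an independent bit never lowers the entropy. Averaging over $A,A'$ gives the first claim.

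The increase is strict if the first bit is not uniform and the second is not constant. By compactness, it is at least some $\gamma_0>0$ if their entropies are at most $\frac{11}{12}$ and at least $\frac1{12}$, respectively. Under the hypotheses, Markov's inequality shows that each conditional distribution meets its bound with probability at least $\frac1{11}$. These two events are independent, so $\gamma=\gamma_0/121$ works. ∎

**Lemma 9.** *Let $\mathcal P$ be a partition of $V=\mathbb F_2^G$ that satisfies (2) and is $K$-stable for all translations $v\mapsto v+a$ and all shifts $T_\eta$. Then*
$$\log K\ \ge\ \frac{\gamma\,n^{d-1}}{146\,d}.$$

The proof measures how much entropy a part has at each cell. Stability under shifts makes this profile nearly constant, while stability under translations pushes its values toward $0$ and $1$.

*Proof.* Put $\kappa=2\log K$. Let $U$ be uniform on $V$, and let $B$ be its part. Let $C$ be a largest part, and let $Z$ be uniform on $C$ and independent of $U$.

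*An entropy inequality.* Let $T$ be the identity or a shift, and put $W=U+TZ$. Then $W$ is uniform. Given $W$, the point $U$ lies in $TC+W$, which meets at most $K^2$ parts. Hence $H(B\mid W)\le\kappa$, and
$$H(W\mid B)=H(W)+H(B\mid W)-H(B)\le H(U\mid B)+\kappa. \tag{4}$$

Using the lexicographic order of cells, define
$$h(c)=H(U_c\mid U_{<c},B),\qquad \zeta_T(c)=H\big((TZ)_c\mid (TZ)_{<c}\big),$$
$$\omega_T(c)=H\big(W_c\mid U_{<c},B,(TZ)_{<c}\big).$$
We omit $T$ when it is the identity. The chain rule gives $\sum_ch(c)=H(U\mid B)$. It also gives $\sum_c\omega_T(c)\le H(W\mid B)$, since $U_{<c}$ and $(TZ)_{<c}$ determine $W_{<c}$. By (4) and Lemma 8,
$$\sum_c\big(\omega_T(c)-h(c)\big)\le\kappa,\qquad \omega_T(c)\ge\max\{h(c),\zeta_T(c)\}. \tag{5}$$

In particular, $\sum_c(\zeta_T(c)-h(c))_+\le\kappa$. Because $C$ is a largest part,
$$\sum_c\zeta(c)=\log|C|\ \ge\ H(U\mid B)=\sum_ch(c).$$
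Consequently,
$$\sum_c(h(c)-\zeta(c))_+\ \le\ \sum_c(\zeta(c)-h(c))_+\ \le\ \kappa. \tag{6}$$

*The profile is nearly constant.* Let $T=T_\eta$, and let $c,c+\eta\in G$. Then $(TZ)_c=Z_{c+\eta}$. The lexicographic order on $\mathbb Z^d$ is translation invariant, so $(TZ)_{<c}$ is a function of $Z_{<c+\eta}$. Therefore $\zeta_T(c)\ge\zeta(c+\eta)$. By (5) and (6),
$$\sum_{c:\ c,\,c+\eta\in G}\big(\zeta(c+\eta)-\zeta(c)\big)_+\le2\kappa.$$
Summing over the directions shows that the sum of $|\zeta(c)-\zeta(c')|$ over all grid edges $\{c,c'\}$ is at most $4d\kappa$.

Join each ordered pair of cells by the shortest path that corrects the coordinates in order. Each edge lies on at most $n^{d+1}$ of these paths. With $\bar\zeta$ denoting the mean of $\zeta$, we obtain
$$\sum_c|\zeta(c)-\bar\zeta|\le\frac1N\sum_{c,c'}|\zeta(c)-\zeta(c')|\le4dn\kappa.$$

By (2), the sum $\sum_ch(c)=N-H(\mathcal P)$ lies in $[N/3-\kappa,\,2N/3]$. By (6), the sum $\sum_c\zeta(c)$ exceeds it by at most $\kappa$. Hence $\bar\zeta$ is within $\kappa/N$ of some $\theta\in[\frac13,\frac23]$, and
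$$\sum_c|\zeta(c)-\theta|\le(4dn+1)\kappa,\qquad \sum_c|h(c)-\theta|\le(4dn+3)\kappa.$$

*Polarization.* The number of cells with $\zeta(c)<\frac16$ or $h(c)>\frac56$ is therefore at most $6(8dn+4)\kappa\le72dn\kappa$. At every other cell, Lemma 8 gives $\omega(c)-h(c)\ge\gamma$. All terms of the sum in (5) are nonnegative, so
$$\kappa\ge\gamma\,(N-72dn\kappa).$$
Since $\gamma\le1$, this gives $\kappa\ge\gamma N/(73dn)$. ∎

**Theorem 10.** *For each fixed $d\ge2$, the least size of a certificate for $(D_n,E_n)$ is $2^{\Theta(n^{d-1})}$, whether or not tree certificates are allowed.*

*Proof.* Proposition 7 gives the upper bound. For the lower bound, take a certificate of size $m$, and let $R_0$ be the preimage of its bisimulation in $D_n$. We claim that two idle configurations are $R_0$-related exactly when their boards agree.

Suppose that both have board $v$. The action $\mathsf{post}(v)$ takes them to a pair in $E_n$, and a second $\mathsf{post}(v)$ restores them. By (1), they are related.

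Suppose that their boards differ at cell $c$. Scroll this cell to $0$, and then read. The announcements of the two systems necessarily have different parities. Bisimilar configurations admit the same action sequences, so the two are not related.

For each $v\in V$, let $w_v$ encode an idle configuration with board $v$. By the claim, the certificate realizes $V$ with all translations and shifts. Theorem 6 and Lemma 9 give
$$4\log(m+1)\ge\frac{\gamma\,n^{d-1}}{146\,d}.\qquad∎$$

### B. A family with three actions

The message board has many actions, as [1] permits. We next show that incompleteness persists with a fixed finite action set, as in [2].

Let $V=\{0,1\}^\ell$ and $N=2^\ell$, and let $f_0,f_1$ be permutations of $V$. For a binary word $w$, let $v\cdot w$ be the result of applying $f_{w[1]},f_{w[2]},\dots$ to $v$ in order.

The deterministic system $Q(f_0,f_1)$ is a walker that processes its moves in batches. A configuration is a triple $(v,w,u)$, with $v\in V$ and binary words satisfying $|w|=\ell$ and $|u|<\ell$. Its *location* is $v\cdot wu$.

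- The action $\sigma\in\{0,1\}$ leads to $(v,w,u\sigma)$ if $|u\sigma|<\ell$, and to $(v\cdot w,u\sigma,\varepsilon)$ otherwise.
- The action $\mathsf{test}$ is a self-loop, enabled exactly when the location is $0^\ell$.

There are fewer than $N^3$ configurations. The action $\sigma$ applies $f_\sigma$ to the location. Hence the set $E(f_0,f_1)$ of pairs with equal locations is a bisimulation.

**Theorem 11.**

1. *One deterministic length-preserving regular system with three actions contains an embedded copy of every $Q(f_0,f_1)$. The union of the encoded sets $E(f_0,f_1)$ is decidable in linear space.*
2. *There is a constant $c>0$ such that, for all large $\ell$ and some $f_0,f_1$, every word or tree certificate for $(Q(f_0,f_1),E(f_0,f_1))$ has size at least $N^c$.*

*Proof of part 1.* A code word lists, row by row, a table with $\ell$ columns and one row for each triple $(v',w',w'')$ of $\ell$-bit words. Column $i$ holds five bits. The first four are the $i$th bits of $v'$, $w'$, $w''$, and $v'\cdot w'$. The fifth says whether $v'\cdot w'w''[1..i-1]=0^\ell$.

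The configuration $(v,w,u)$ adds a cursor in column $|u|+1$ of every row, and two kinds of marks:

- A row is *current* if $v'=v$, $w'=w$, and $u$ is a prefix of $w''$.
- A row is a *candidate* if $v'$ agrees with $v\cdot w$ on the first $|u|$ bits, and $u$ is a prefix of $w'$.

The encoding is injective. All current rows agree on the fourth and fifth bits under their cursors, and the fifth bit decides $\mathsf{test}$.

On action $\sigma$, let $b$ be this common fourth bit. A current row keeps its mark if the third bit under its cursor is $\sigma$. A candidate keeps its mark if the first two bits under its cursor are $(b,\sigma)$. All cursors then advance cyclically. If they wrap around, the surviving candidates become the current rows, and every row becomes a candidate.

A fixed automaton performs these updates by guessing and verifying $b$. To decide the encoded relation, try all pairs of permutations and all pairs of configurations. These take $O(\ell2^\ell)$ bits, while code words have length $\ell2^{3\ell}$.

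*Proof of part 2.* Consider the $4$-regular multigraph with the $2N$ edges $\{v,f_\sigma(v)\}$. Call $(f_0,f_1)$ *expanding* if at least $|A|/4$ edges leave every set $A$ with $|A|\le N/2$.

By Friedman's theorem [14], for independent uniform permutations and any $\epsilon>0$, the second adjacency eigenvalue $\lambda_2$ is at most $2\sqrt3+\epsilon$ with probability tending to $1$. At least $(4-\lambda_2)|A|(N-|A|)/N$ edges leave any set $A$, and $2\sqrt3<3.5$. So for large $\ell$, at least half of all pairs are expanding.

Suppose that every expanding pair has a certificate of size at most $m$. Put $K=(m+1)^4$ and $\kappa=\log K$. We show that $\kappa=\Omega(\ell)$, and we may assume that $K\le N^{1/7}$.

Fix an expanding pair. Its graph is connected and its maps are permutations. So for each $v$, some binary word sends $v$, and no other vertex, to $0^\ell$. Distinct locations are therefore not bisimilar, and the certificate realizes $(V,\{f_0,f_1\})$. Take the partition $\mathcal P$ of Theorem 6. Write $B(v)$ for the part of $v$ and $L(v)=\log|B(v)|$. For uniform $v$, put
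$$\bar L=\mathbb E\,L(v)=\ell-H(\mathcal P)\ \ge\ \ell/3-\kappa.$$

We first show that few vertices lie in small parts. For $f\in\{f_0,f_1\}$, let
$$L'(v)=\log\big|B(v)\cap f^{-1}(B(f(v)))\big|.$$
Then $L'(v)\le\min\{L(v),L(f(v))\}$, and
$$\mathbb E\,[L(v)-L'(v)]=H\big(B(f(v))\mid B(v)\big)\le\kappa.$$
Since $f(v)$ is also uniform, it follows that $\mathbb E|L(f(v))-L(v)|\le2\kappa$.

Let $\mu$ be a median of $L$. Apply expansion to the sets $\{L>t\}$ for $t\ge\mu$ and $\{L<t\}$ for $t\le\mu$, and integrate over $t$. This gives $\mathbb E|L-\mu|\le16\kappa$. Hence $\mathbb E|L-\bar L|\le32\kappa$, and $\mathbb E(\ell/3-L)_+\le33\kappa$.

Thus $O(\kappa N/\ell)$ vertices lie in parts smaller than $N^{1/6}$, and there are at most $N^{5/6}$ other parts. The number of distinct pairs $(B(v),B(f(v)))$ is consequently at most
$$O(\kappa N/\ell)+KN^{5/6}=O(\kappa N/\ell). \tag{7}$$

We now describe $(f_0,f_1)$ with few bits. The list of part sizes takes $N$ bits. There are at most $N!/\prod_B|B|!\le2^{NH(\mathcal P)}$ ordered partitions with these sizes, so $\mathcal P$ takes $NH(\mathcal P)+O(N)$ bits.

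To describe $f$, go through the vertices in order. One bit says whether the pair $(B(v),B(f(v)))$ has occurred before. If it has, $\lceil\kappa\rceil$ bits identify $B(f(v))$. If not, name that part with $\ell$ bits. Then locate $f(v)$ within its part with $\lceil L(f(v))\rceil$ bits. By (7), this takes $N\bar L+O(\kappa N)$ bits in total.

The whole description has length
$$NH(\mathcal P)+2N\big(\ell-H(\mathcal P)\big)+O(\kappa N)\ \le\ \tfrac53N\ell+O(\kappa N).$$
But there are at least $(N!)^2/2=2^{2N\ell-O(N)}$ expanding pairs. Therefore $\kappa=\Omega(\ell)$. ∎

### C. Consequences for bisimulation synthesis

**Corollary 12.** *There are a length-preserving regular MDP $\mathfrak S$ and a regular set $E$ of bisimilar pairs such that $(\mathfrak S,E)$ has no word or tree certificate. One can take $\mathfrak S$ to be the two-dimensional message board with an initial phase, or a deterministic system with four actions.*

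*Proof.* Apply Lemma 2 to the regular system of Proposition 7 or Theorem 11. The encoded pairs are bisimilar there, because the embedded copies enable no additional actions. A certificate for the resulting pair $(\mathfrak S,E)$ would certify every instance of the family. This contradicts Theorem 10 or Theorem 11, respectively. ∎

The enumeration procedure and the learning procedure of [1] stop only when they find a regular bisimulation containing $E$, or a non-bisimilar pair in $E$. Both therefore diverge on every regular presentation of these inputs. No better search strategy can supply the missing proof.

## VI. Related work

*Regular proofs.* The closest work is that of Hong et al. [1], [2], whose notion of proof we study. Lin and Rümmer [3] discuss the expected incompleteness of regular proofs, and list classes of systems for which regular safety and liveness proofs are complete. Barceló, Figueira, and Morvan [6] exhibit an automatic tree that has no regular $2$-coloring. These negative observations concern a given encoding. We know of no earlier lower bound on regular bisimulation proofs that holds for all encodings of a system that itself has a regular model.

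*Limits of encodings.* Cutting and splicing runs is a standard way to show that an infinite structure has no automatic presentation; see Delhommé [7] and Khoussainov, Nies, Rubin, and Stephan [8]. Theorem 6 uses this idea quantitatively, for a finite structure that merely occurs inside a quotient of the host. Kuske and Weidner [9] show that making a tree-automatic presentation injective can require exponential size, which is why we avoid that step. Meinel and Theobald [10] study how state encodings affect the size of decision diagrams for counter-type machines. Their subject is the size of the model, whereas our models have constant size until a proof is required.

*Entropy and expansion.* Lemma 8 is a weak version of the entropy gain behind polar codes [11]. Our use of order-preserving shifts is an entropic counterpart of the leading-coordinate argument that Dvir and Shpilka [12] use for dimension expanders. Stable partitions resemble the partitions in a twin-width contraction sequence. The counting in Theorem 11 is in the spirit of the proof by Bonnet et al. [13] that bounded-degree graphs have unbounded twin-width.

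## VII. Conclusion

With a free choice of encoding, regular bisimulation proofs cover all finite acyclic $q$-MDPs. They do not cover all regular parameterized systems. For the cryptographers' message board, the best encoding gives constant size in dimension one and size $2^{\Theta(n^{d-1})}$ in each fixed dimension $d\ge2$. Moving from words to trees does not change this.

A complete method must therefore change more than the encoding. Our lower bounds do not cover proof relations that are not equivalences, or history variables [15] that split one configuration into several. Nor do they cover reference systems whose own anonymity is justified outside the logic, or the special reverse bisimulations that [1] uses for uniformity. It would be interesting to know which of these settings admit encoding-independent lower bounds.
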